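# Iteration Bounds in the Number of Constraints and the Accuracy for a Successive Partition Algorithm for Concave Minimization in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Porembski's successive partition algorithm finds an ε-global minimizer of a concave function over a polytope after finitely many iterations. We give a randomized partition algorithm with the same kind of cuts but a different subdivision rule, and bound its expected number of iterations in fixed dimension $n$. Let $m$ be the number of constraints, and let $r$ be the variation of the objective on a dilated copy of the polytope, divided by ε. For every integer $d\ge1$ the bound is $m^{n/(d(d+1))}r^{n(d-1)/(2(d+1))}$, up to a factor $(mr)^{o(1)}$. If $d(d+1)$ divides $n$, no algorithm with a local oracle has a general bound of the form $m^\alpha r^\beta$ whose exponent is better anywhere in the range $r^{(d-1)/2}\le m\le r^{d/2}$. For $n\ge4$ a second bound determines the exact worst-case exponent when $m$ grows like a power of $r$ that is at least $r^{(\lceil n/2\rceil-1)/2}$. For $n=4$ the exponent is determined for all powers.

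**Key words.** concave minimization, decomposition cut, successive partition, Tverberg partition, worst-case complexity.

## 1. Introduction

We consider the minimization of a concave function $f:\mathbb R^n\to\mathbb R$ over a polytope $P$ given by $m$ linear inequalities. The problem is $\mathcal{NP}$-hard, and we ask how much work an ε-global optimal solution requires when $n$ is fixed.

Successive partition methods go back to Tuy (1964), and their theory is mostly about termination. Locatelli (1999) proved finiteness for $\varepsilon>0$ of the conical algorithm with ω-subdivisions, and Kuno and Ishihama (2015) proved convergence for ω-bisections. Finite exact variants are due to Hamami and Jacobsen (1988) and Locatelli and Thoai (2000). Porembski (2004) replaced concavity cuts by decomposition cuts. His main result, Theorem 5.1, says that the resulting algorithm PARTI is finite for $\varepsilon>0$. It gives no bound on the number of iterations.

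The best general bounds that we know in the literature come from convex geometry. Let $r$ be the relative accuracy defined in (2) below. By McMullen (1970), $P$ has $O(m^{\lfloor n/2\rfloor})$ vertices. It can also be approximated well enough by a polytope with $O(r^{(n-1)/2})$ facets (Dudley, 1974), vertices (Bronshteyn and Ivanov, 1975), or faces of all dimensions (Arya et al., 2022). Each bound is optimal in its own parameter. Arya, da Fonseca and Mount (2017) asked for bounds that are sensitive to the polytope being approximated.

In this paper we replace finiteness by bounds that use both parameters. Write $m=r^{\rho/2}$ and write the work as $r^{y/2}$. The results just quoted give $y\le\min\{\rho\lfloor n/2\rfloor,\,n-1\}$. Our algorithm attains, in expectation,
$$y\le\frac{n\,(\rho+d(d-1))}{d(d+1)}\quad(d=1,2,\dots),\qquad y\le n-1-\frac{n-1-\rho}{\lfloor n/2\rfloor}\quad(n\ge4).$$
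For $n=12$ and $m=r^{3/4}$, for instance, the work drops from $r^{4.5}$ to $r^{3.5+o(1)}$. The second inequality is optimal for every $\rho\in[\lceil n/2\rceil-1,\,n-1]$.

The case $d=1$ corresponds to McMullen's bound, which Seidel (1995) proved by splitting the constraints at a vertex into two groups. For larger $d$ we split them into many groups by Tverberg's theorem, separately at each scale, and combine the scales by an entropy count.

Section 2 outlines the method. Section 3 introduces the pseudovertices, cuts and subdivisions, and Section 4 counts the pseudovertices. The algorithm and the main theorem are in Section 5. Section 6 gives lower bounds, and Section 7 lists what remains open.

## 2. Basic Operations

Let $n\ge2$, let $f$ be finite and concave on $\mathbb R^n$, and let $P$ be a full-dimensional polytope. After an affine change of variables the problem is
$$\min\{f(x)\mid x\in P\},\qquad P=\{x\mid a_i^{\mathsf T}x\le1,\ i=1,\dots,m\},\qquad \mathbb B\subset P\subset\kappa\mathbb B, \tag{1}$$
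where $\mathbb B$ is the Euclidean unit ball and $\kappa=(n+1)\sqrt n$. For rational data such a change of variables can be found in polynomial time (Grötschel, Lovász and Schrijver, 1988, Section 4.6). Note that $|a_i|\le1$. For $\varepsilon>0$ put
$$V=f(0)-\min\{f(x)\mid x\in2P\},\qquad r=\max\{2,V/\varepsilon\}. \tag{2}$$
The algorithm does not need to know $V$.

Let $L(\gamma)=\{x\mid f(x)\ge\gamma\}$, and let $\hat f$ be the value of the incumbent. The incumbent is ε-global optimal exactly when $P\subset L(\hat f-\varepsilon)$. To verify this inclusion we shift the constraints outwards by small random amounts and partition the enlarged polytope $Q$. A cell is discarded once it is known to lie in $L(\hat f-\varepsilon)$. If a vertex of $Q$ is found outside this set, the shifts are reduced.

We work in exact real arithmetic. The letter $c$ denotes positive constants that may change from line to line. They depend only on $n$ and on the fixed parameters of the statement at hand. The symbol $\log$ is the logarithm to base 2.

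## 3. Shifted Constraints and Decomposition Cuts

### 3.1. PSEUDOVERTICES

Fix $0<\delta\le1$ and put
$$P^+=(1+\delta)P,\qquad g_i(x)=1+\delta-a_i^{\mathsf T}x,\qquad \eta=\delta/\ln(2m).$$
Draw independent exponential variables $\xi_1,\dots,\xi_m$ with mean $\eta$, conditioned on $\max_i\xi_i\le\delta$. This event has probability at least $1/2$. Then
$$Q=\{x\mid g_i(x)\ge\xi_i,\ i=1,\dots,m\}$$
satisfies $P\subset Q\subset P^+$. Exponential shifts of this kind were used in linear programming by Kelner and Spielman (2006). If the shifted constraints are added to the description of $P$, the vertices of $Q$ are pseudovertices in the sense of Porembski (2004).

For an index set $J$ let $A_J$ be the matrix with columns $a_i$, $i\in J$. Put
$$P_J=\{x\in P^+\mid g_i(x)\le\delta\text{ for }i\in J\},\qquad \omega_i=e^{-g_i/\eta},\qquad \omega=\sum_i\omega_i .$$

PROPOSITION 3.1. *With probability one, exactly $n$ constraints are active at each vertex of $Q$. A given $n$-element set $J$ is the active set of a vertex with probability at most*
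$$2\eta^{-n}|\det A_J|\int_{P_J}e^{\,n-\omega(x)}\prod_{i\in J}\omega_i(x)\,dx. \tag{3}$$

*Proof.* If $n+1$ of the hyperplanes meet, the $\xi_i$ satisfy one of finitely many nontrivial affine equations. This has probability zero.

Let $A_J$ be nonsingular. Without the conditioning, the solution $x$ of $g_i(x)=\xi_i$, $i\in J$, has density $\eta^{-n}|\det A_J|\prod_{i\in J}\omega_i$ on $P^+$. It satisfies the other constraints with probability $\prod_{i\notin J}(1-\omega_i)\le e^{n-\omega}$. Under the conditioning a vertex with active set $J$ lies in $P_J$, and probabilities at most double. □

### 3.2. DECOMPOSITION CUTS

Let $F$ be a face of $Q$ and $S$ a nonempty set of its vertices. For each edge of $F$ from some $v\in S$ to a vertex outside $S$, choose a point other than $v$ on the ray from $v$ along that edge. Let $E$ be the set of chosen points. The following is a version of Proposition 5.1 of Porembski (1999).

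PROPOSITION 3.2. *If $p^{\mathsf T}x<\pi$ on $S$ and $p^{\mathsf T}x\ge\pi$ on $E$, then $F\cap\{x\mid p^{\mathsf T}x\le\pi\}\subset\operatorname{conv}(S\cup E)$.*

*Proof.* Let $g$ be affine and nonpositive on $S\cup E$. Choose $\mu\ge0$ such that $g_\mu(x)=g(x)-\mu(p^{\mathsf T}x-\pi)$ has maximum 0 on $S$, attained at $v$. Since $g_\mu\le0$ on $S\cup E$, it does not increase along any edge of $F$ at $v$. Hence $g_\mu\le0$ on $F$, and $g\le0$ on the part of $F$ where $p^{\mathsf T}x\le\pi$. The claim follows by separation. □

If $S\cup E\subset L(\hat f-\varepsilon)$, we call $p^{\mathsf T}x\ge\pi$ a *decomposition cut*. It *eliminates* $F$ if $\max_{x\in F}p^{\mathsf T}x\le\pi$. In that case $F\subset L(\hat f-\varepsilon)$.

### 3.3. SUBDIVISION

We use the steps of a pulling triangulation. A *cell* is a pair $(T,F)$, where $T$ is a set of vertices of $Q$ and $F$ is a face. It stands for $\operatorname{conv}(T\cup F)$. If $\dim F\ge1$, subdividing at a vertex $v$ of $F$ produces the cells $(T\cup\{v\},F')$, where $F'$ runs over the facets of $F$ not containing $v$. They cover the old cell, because the pyramids $\operatorname{conv}(\{v\}\cup F')$ subdivide $F$.

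PROPOSITION 3.3. *Repeated subdivision of $(\emptyset,Q)$ produces at most $3\,n!\,|\operatorname{vert}Q|$ cells.*

*Proof.* A cell at depth $k$ is determined by its chain of faces. This chain is determined by a vertex of its last face and an ordered list of $k$ constraints active there. Finally, $\sum_{k=0}^n n!/(n-k)!\le3\,n!$. □

## 4. Counting the Pseudovertices

### 4.1. POSITIVE AFFINE FUNCTIONS

The affine functions on $\mathbb R^n$ form a space of dimension $N=n+1$. Inequalities between them are meant pointwise on $P^+$. By Farkas' lemma and the boundedness of $P^+$, the nonnegative ones are the nonnegative combinations of the $g_i$. For $z>0$ put
$$\|w\|_z=\max_{x\in P^+}|w(x)|/z(x),\qquad B(z)=\{w\mid -z\le w\le z\}.$$
We call $z$ and $z'$ *$C$-close* if $z/C\le z'\le Cz$. This is closeness in the metric of Thompson (1963), and $z+B(z)$ is a Macbeath region. For the use of such regions and metrics in approximation see Arya et al. (2022) and Abdelkader and Mount (2026).

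A set is *separated* if no two of its members are 2-close. The members that are $C$-close to a given $z_0$ lie in $CB(z_0)$ and have mutual $\|\cdot\|_{z_0}$-distances above $1/(2C)$. By comparing volumes, their number is bounded in terms of $n$ and $C$.

For each $z>0$ there is a linear functional $z^*$ with
$$\langle z^*,z\rangle=N,\qquad\langle z^*,w\rangle\ge\|w\|_z\quad\text{for all }w\ge0. \tag{4}$$
Indeed, the functionals $w\mapsto w(x)/z(x)$, $x\in P^+$, form an $n$-dimensional polytope. At its centroid a nonnegative affine function takes at least $1/N$ of its maximum, so $N$ times the centroid will do. It follows from (4) that $|\langle z^*,w\rangle|\le N\|w\|_z$ for all $w$.

For $\lambda\ge2$ put
$$\mathcal Z(\lambda)=\{z\mid 1\le z\le\lambda,\ \min\nolimits_{P^+}z\le N\},\qquad b=\lceil\log\lambda\rceil,\qquad \bar g_i=g_i/\max\nolimits_{P^+}g_i .$$

LEMMA 4.1. *For each $z\in\mathcal Z(\lambda)$ there are indices $X_1,\dots,X_n$ and integers $h_1,\dots,h_n\in[0,b]$ such that $w_0=1$ and $w_j=2^{h_j}\bar g_{X_j}$ satisfy*
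$$c^{-1}\max_j|\theta_j|\le\Big\|\sum_{j=0}^n\theta_jw_j\Big\|_z\le c\max_j|\theta_j|\qquad(\theta\in\mathbb R^N). \tag{5}$$
*Moreover, $z$ and $\sum_jw_j$ are $c$-close.*

*Proof.* The functions $\hat g_i=g_i/\langle z^*,g_i\rangle$ have norms $\|\hat g_i\|_z\in[1/N,1]$. Choose $N$ of them with the largest absolute determinant. By Cramer's rule every $\hat g_i$ has coordinates in $[-1,1]$ in this basis.

Any $w\in B(z)$ equals $(z+w)/2-(z-w)/2$. It is therefore a combination of the $\hat g_i$ with coefficients of total absolute value at most $N$, and its coordinates are at most $N$ in absolute value. So the chosen basis satisfies (5).

Since $1/N\le\|1\|_z\le1$, some coordinate of the function 1 has absolute value at least $N^{-2}$. Exchanging that basis element for 1 preserves (5) with a new constant. Since $1/N\le\max\hat g_i\le\lambda$, each remaining element is a multiple of some $2^{h_j}\bar g_{X_j}$ by a factor between $1/N$ and 2. This proves (5).

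By (5) the coordinates of $z$ are bounded, which gives $z\le c\sum_jw_j$. The upper bound in (5) gives $\sum_jw_j\le cz$. □

To compare two norms put
$$\sigma_i(z,z')=\max_{\dim F=i}\ \min_{0\ne w\in F}\|w\|_z/\|w\|_{z'},\qquad i=1,\dots,N,$$
where $F$ runs over linear subspaces. By John's theorem and the minimax principle, these numbers are, up to constant factors, the semiaxes of the John ellipsoid of $B(z')$ relative to that of $B(z)$. In particular, their product is $\operatorname{vol}B(z')/\operatorname{vol}B(z)$ up to a constant factor.

The next lemma is an axis-by-axis form of the volume-sensitive bound of Arya et al. (2022). Its proof adds a normal to a point, as in Dudley (1974).

LEMMA 4.2. *Fix $C\ge1$. Let $z_0>0$, $\Lambda\ge1$ and $\beta_1,\dots,\beta_N>0$. Consider a set of functions $z$, no two of them $16N$-close, with $z_0/C\le z\le C\Lambda z_0$ and $\beta_i/C\le\sigma_i(z_0,z)\le C\beta_i$ for all $i$. This set has at most $c\prod_i\min\{\beta_i,\Lambda/\beta_i\}$ members.*

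*Proof.* Use the inner product whose unit ball is the John ellipsoid of $B(z_0)$, and identify the space with its dual. With $^\circ$ denoting the polar body, put
$$R(z)=\{x/\Lambda-y\mid x\in z+\tfrac12B(z),\ y\in z^*+\tfrac12B(z)^\circ\}.$$
All these sets lie in the ball of radius $c$ about the origin. Along the principal axes of the John ellipsoid of $B(z)$, the set $R(z)$ contains a cross-polytope with semiaxes $c^{-1}\max\{\beta_i/\Lambda,1/\beta_i\}$. It therefore suffices to show that the sets are disjoint.

For $x,y$ as above we have $z/2\le x\le3z/2$. By (4), $\langle y,w\rangle\ge\frac12\|w\|_z$ for $w\ge0$, and $\langle y,x\rangle\le2N$. Suppose that $R(z_1)$ and $R(z_2)$ meet. Then $x_1-x_2=\Lambda(y_1-y_2)$, so $\langle y_1-y_2,x_1-x_2\rangle\ge0$. Hence
$$\tfrac14\|z_2\|_{z_1}+\tfrac14\|z_1\|_{z_2}\le\langle y_1,x_2\rangle+\langle y_2,x_1\rangle\le4N,$$
and $z_1,z_2$ are $16N$-close. □

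### 4.2. RAISING WEIGHTS BY TVERBERG PARTITIONS

We need the theorem of Tverberg (1966) in the following form.

*Let $y_j$, $j\in A$, be vectors in a space $F$ with $|A|>(s-1)\dim F$. Then there are a partition of $A$ into $s$ possibly empty parts $I_1,\dots,I_s$ and numbers $\theta_j\ge0$ with $\max_j\theta_j=1$ such that $\sum_{j\in I_p}\theta_jy_j$ is the same for all $p$.*

For completeness we recall the argument of Sarkaria (1992). Take $e_1,\dots,e_s\in\mathbb R^{s-1}$ whose only linear relation is $\sum_pe_p=0$. For each $j$ the convex hull of $\{y_j\otimes e_p\}_p$ contains 0. The number of these sets exceeds $\dim(F\otimes\mathbb R^{s-1})$. By the colorful Carathéodory theorem (Bárány, 1982), 0 is a convex combination of one point from each set. This is the assertion.

Fix $z\in\mathcal Z(\lambda)$ and data $X,h$ from Lemma 4.1. For integer vectors $0\le t\le h$ put
$$u_j(t)=2^{t_j}\bar g_{X_j},\qquad z(t)=1+\sum_{j=1}^nu_j(t).$$
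Then $z(0)$ is $N$-close to 1 and $z(h)$ is $c$-close to $z$. An index $j$ is *unfinished* at $t$ if $t_j<h_j$. Given integers $D\ge2$ and $\ell\ge1$, we move from $0$ to $h$ as follows.

**Raising Procedure.** Start at $t=0$ and run the stages $s=D,D-1,\dots,1$. Stage $s$ repeats these steps.

*Step 1.* Look for a set $A$ of unfinished indices, a subspace $F$ with $|A|>(s-1)\dim F$, and $y_j\in F$ with $\|u_j(t)-y_j\|_{z(t)}\le2^{-\ell}$ for $j\in A$. If there are none, put $t^s=t$ and end the stage.

*Step 2.* Choose $I_1,\dots,I_s$ and $\theta$ by Tverberg's theorem, and put $\theta_j=0$ for $j\notin A$.

*Step 3.* Move to $t'$, where $t'_j=t_j+\lfloor\log\max\{1,2^k\theta_j\}\rfloor$ and $k\in\{0,\dots,\ell\}$ is largest subject to $t'\le h$.

LEMMA 4.3. *The procedure makes at most $n+nb/\ell$ moves and ends at $t^1=h$. Furthermore:*

1. *With $C_0=2nD$, each move in stage $s$ satisfies*
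$$z(t')\le C_0\Big(z(t)+\sum_{j\in I_p}u_j(t')\Big)\qquad(p=1,\dots,s). \tag{6}$$
2. *For $s<D$, each set $A$ of indices unfinished at $t^{s+1}$ has a subset $A'$ with $|A'|\ge|A|/s$ such that, for all real $\theta_j$,*
$$\max_{j\in A'}|\theta_j|\le2^{n(\ell+1)}\Big\|\sum_{j\in A'}\theta_ju_j(t^{s+1})\Big\|_{z(t^{s+1})}. \tag{7}$$

*Proof.* If $k=\ell$, some coordinate increases by $\ell$. If $k<\ell$, some index becomes finished, because increasing $k$ by one changes each $t'_j$ by at most one. This bounds the number of moves. In stage 1, Step 1 succeeds as long as an unfinished index exists, so $t^1=h$.

(1) Put $x_p=\sum_{j\in I_p}\theta_ju_j(t)$. Any two of these functions differ by at most $n2^{-\ell}z(t)$. Hence
$$z(t')\le z(t)+2^k\sum_{p'}x_{p'}\le(1+sn)z(t)+s2^kx_p .$$
Since $2^k\theta_ju_j(t)\le2u_j(t')$, this gives (6).

(2) Choose indices in $A$ one after another, so that each new $u_j(t^{s+1})$ has distance more than $2^{-\ell}$ from the span of the earlier ones. Stage $s+1$ has ended, so this is possible while fewer than $|A|/s$ have been chosen.

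Let $w$ be a combination of the chosen vectors, all of which have norm at most 1. Its last coefficient is at most $2^\ell\|w\|$ in absolute value. Removing the last term leaves a vector of norm at most $2^{\ell+1}\|w\|$. Induction gives (7). □

### 4.3. THE FIRST BOUND

THEOREM 4.1. *Let $d\ge1$ be an integer, $D=d(d+1)$ and $\zeta>0$. Every separated subset of $\mathcal Z(\lambda)$ has at most*
$$c\,m^{n/D}\lambda^{\frac{n(d-1)}{2(d+1)}+\zeta}$$
*members.*

*Proof.* Run the raising procedure for each member, with $\ell=\lceil\zeta b\rceil$. It makes at most $n+n/\zeta$ moves.

*(1) Types.* The *direct path* between two vectors, one below the other, raises all coordinates at unit speed and stops each at its target. It has at most $n$ *legs*. A leg $t\to t'$ raises the coordinates in some set $A$ by a common integer $\Delta$. To it we attach the integers
$$\mu_i=\lfloor\log\sigma_i(z(t),z(t'))\rfloor\in[0,\Delta].$$

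The *type* of a member records $h$ and all moves, with their stages and partitions. It also records the $\mu_i$ for all legs of the direct paths from $t^{s+1}$ to $t^s$ ($s<D$) and from $t^s$ to $h$ ($s\le D$). There are at most $(2b)^c$ types.

Let $\mathcal C$ be the set of members of one type, and let $z$ be uniformly distributed on $\mathcal C$. We bound the entropy $H(z)=\log|\mathcal C|$. Mutual information is denoted by $\mathrm I$.

*(2) Labels.* Put $\chi=1/(8nC_0)$ and fix $t$. Go through $\mathcal C$ in some order. Assign the current member to an earlier representative, with functions $\bar u_j$ and $\bar z$ at $t$, if
$$\|u_j(t)-\bar u_j\|_{\bar z}\le\chi\quad\text{for all }j.$$
If there is no such representative, the member becomes its own representative. The *label* $Z_t$ is the representative of $z$. Its function $\bar z$ is 2-close to $z(t)$.

Consider the representatives whose $\bar z$ is $C$-close to a given $z_0$. Their tuples $(\bar u_j)$ lie in $(CB(z_0))^n$, and any two differ by more than $\chi/C$ in some component, measured in $\|\cdot\|_{z_0}$. Comparing volumes gives:

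(∗) *For fixed $C$, at most $c$ values of $Z_t$ have $\bar z$ $C$-close to a given function.*

In particular $H(Z_0)\le c$. Since $\mathcal C$ is separated, we also have $H(z\mid Z_h)\le c$.

*(3) The cost of a move.* Consider a move $t\to t'$ in stage $s$. Let $Y$ be the list of labels at all points visited up to and including $t$, and let $Z=Z_{t'}$. We claim that, for each part $I_p$,
$$H(Z\mid Y)\le\sum_{j\in I_p}\mathrm I(X_j;Z\mid Y)+c. \tag{8}$$

We use conditionally independent copies, a device familiar from Zhang and Yeung (1998). Given $(Y,Z)$, draw $X'_j$, $j\in I_p$, independently, each with the conditional distribution of $X_j$. Let $z_0$ and $\bar z$ be the functions of the labels $Z_t$ and $Z$. Put
$$u'_j=2^{t'_j}\bar g_{X'_j},\qquad \hat z=z_0+\sum_{j\in I_p}u'_j .$$
Both $u'_j$ and $u_j(t')$ are within $\chi\bar z$ of $\bar u_j$. By (6),
$$\bar z\le2z(t')\le2C_0\Big(2z_0+\sum_{j\in I_p}u'_j+2n\chi\bar z\Big)\le4C_0\hat z+\tfrac12\bar z .$$
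Thus $\bar z\le8C_0\hat z$. Conversely, $\hat z\le(4+2n)\bar z$.

Since $\hat z$ is determined by $(Y,X')$, (∗) gives $H(Z\mid Y,X')\le c$. Conditional independence gives
$$\mathrm I(Z;X'\mid Y)=H(X'\mid Y)-\sum_{j\in I_p}H(X_j\mid Y,Z)\le\sum_{j\in I_p}\mathrm I(X_j;Z\mid Y).$$
Together these prove (8).

Let $U_s$ be the sum of $\sum_{j=1}^n\mathrm I(X_j;Z\mid Y)$ over the moves of stage $s$. Let $Y_k$ be the list of labels up to $t^k$. Averaging (8) over the $s$ disjoint parts and using the chain rule, we get
$$H(Y_k)\le\sum_{s\ge k}\frac{U_s}s+c,\qquad\sum_sU_s\le n\log m. \tag{9}$$

*(4) The cost of the remaining stages.* For $s<D$ put $\tau_s=\sum_j(t^s_j-t^{s+1}_j)$, so that $\sum_s\tau_s\le nb$. We claim that
$$2H(Z_h\mid Z_{t^k})\le\sum_{s<k}\Big(1-\frac1s\Big)\tau_s+c_1\ell+c, \tag{10}$$
where $c_1$ depends only on $n$ and $d$.

For each recorded leg, apply Lemma 4.2 with $C=8$, $\Lambda=2^\Delta$, $\beta_i=2^{\mu_i}$ and $z_0$ the function of $Z_t$. Together with (∗) this gives
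$$H(Z_{t'}\mid Z_t)\le\sum_i\min\{\mu_i,\Delta-\mu_i\}+c. \tag{11}$$
We sum (11) along two different paths from $t^k$ to $h$.

The first is the direct path. On each of its legs the indices outside $A$ are finished. Their functions $w_j$ and the function 1 span a space of dimension $N-|A|$. On this space, by (5),
$$\Big\|\sum_j\theta_jw_j\Big\|_{z(t)}\le\max_j|\theta_j|\le c\Big\|\sum_j\theta_jw_j\Big\|_{z(t')}.$$
Every subspace of dimension greater than $|A|$ meets this space nontrivially. Hence $\mu_i\le c$ for $i>|A|$, and the right side of (11) is at most
$$|A|\Delta-\sum_i\mu_i+c. \tag{12}$$

The second path follows the direct paths from $t^{s+1}$ to $t^s$, for $s=k-1,\dots,1$. Consider a leg of one of them, and choose $A'\subset A$ by Lemma 4.3. Between $t^{s+1}$ and $t$, all coordinates in $A$ have risen by the same amount and no coordinate has risen by more. So (7) still holds with $t$ in place of $t^{s+1}$. On the other hand,
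$$\Big\|\sum_{j\in A'}\theta_ju_j(t)\Big\|_{z(t')}\le2^{-\Delta}\max_j|\theta_j|.$$
Hence $\mu_i\ge\Delta-n(\ell+1)$ for $i\le|A'|$. In (11) take $\Delta-\mu_i$ for these $i$ and $\mu_i$ for the others. The right side is then at most
$$\sum_i\mu_i-|A|\Delta/s+2n^2\ell+c. \tag{13}$$

Along either path the sums $\sum_i\mu_i$ add up to $\log\operatorname{vol}B(z(h))-\log\operatorname{vol}B(z(t^k))$, with bounded error. They therefore cancel when we add the totals of (12) and (13). The terms $|A|\Delta$ add up to $\sum_{s<k}\tau_s$ on the first path, and to $\tau_s$ between $t^{s+1}$ and $t^s$ on the second. There are at most $nD$ legs on the second path. This proves (10).

*(5) Averaging.* By (9) and (10), for $k=1,\dots,D$,
$$H(z)\le\sum_{s\ge k}\frac{U_s}s+\frac12\sum_{s<k}\Big(1-\frac1s\Big)\tau_s+c_1\ell+c .$$
In the average of these $D$ inequalities each $U_s$ has coefficient $1/D$, and $\tau_s$ has coefficient
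$$\frac{(D-s)(s-1)}{2Ds}=\frac{d-1}{2(d+1)}-\frac{(s-d)(s-d-1)}{2Ds}\le\frac{d-1}{2(d+1)} .$$
The last step holds because $s$ is an integer. Thus
$$\log|\mathcal C|\le\frac nD\log m+\frac{n(d-1)}{2(d+1)}\,b+c_1\zeta b+c .$$
Summing over the types and replacing $\zeta$ by $\zeta/(c_1+1)$ completes the proof. □

COROLLARY 4.1. *For every integer $d\ge1$ and every $\zeta>0$,*
$$\mathbb E|\operatorname{vert}Q|\le c\,(\ln m)^n\,m^{\frac n{d(d+1)}}\,\delta^{-\frac{n(d-1)}{2(d+1)}-\zeta}.$$

*Proof.* Put $\lambda=1+2n(1+\kappa)/\delta$. If $|J|=n$ and $P_J\ne\emptyset$, then $z_J=1+\delta^{-1}\sum_{i\in J}g_i$ belongs to $\mathcal Z(\lambda)$. Assign $J$ to a member $z$ of a maximal separated subset that is 2-close to $z_J$.

The set $K_z=\{x\in P^+\mid z(x)\le2N\}$ contains $P_J$. On $K_z$ we have $0\le g_i\le4N\delta$ for $i\in J$, so $|\det A_J|\operatorname{vol}K_z\le(4N\delta)^n$. Moreover,
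$$e^{n-\omega}\sum_J\prod_{i\in J}\omega_i\le e^{n-\omega}\omega^n\le n^n .$$
By (3), the sets assigned to $z$ contribute at most $2n^n(4N\delta/\eta)^n\le c(\ln m)^n$ to the expectation. Now apply Theorem 4.1. □

### 4.4. THE SECOND BOUND

Let $v$ be a vertex of $Q$ with active set $J$, and let $\alpha_1\ge\dots\ge\alpha_n$ be the singular values of $A_J$. We have $1\le a_j^{\mathsf T}v\le2$ for $j\in J$, and $1\le|v|\le2\kappa$. In particular $1/(2\kappa)\le\alpha_1\le\sqrt n$. Put
$$W(v)=\prod_{k=1}^n\Big(\alpha_k+\frac\eta{\alpha_k}\Big),\qquad\Omega(v)=\max_{i\in J}\operatorname{vol}\big(\mathbb B\cap(\mathbb Ra_i+\operatorname{cone}\{a_j\mid j\in J\})\big).$$

LEMMA 4.4. $\mathbb E\sum_vW(v)\le c$.

*Proof.* By the Cauchy–Binet formula,
$$\eta^{-n}|\det A_J|\,W(v)=\det(I+\eta^{-1}A_JA_J^{\mathsf T})=\sum_{S\subset J}\eta^{-|S|}\det(A_S^{\mathsf T}A_S).$$
Combine this with (3). For fixed $S$, the sum of $\prod_{i\in J\setminus S}\omega_i$ over $J\supset S$ is at most $(1+\omega)^n$. A second use of Cauchy–Binet gives
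$$\mathbb E\sum_vW(v)\le2\int_{P^+}(1+\omega)^ne^{n-\omega}\det\Big(I+\eta^{-1}\sum_i\omega_ia_ia_i^{\mathsf T}\Big)dx .$$
The determinant is the Jacobian of $\Psi(x)=x+\sum_i\omega_i(x)a_i$. This map is injective, being the gradient of the strictly convex function $|x|^2/2+\eta\omega(x)$. Since $|\Psi|\le2\kappa+\omega$, the factor in front of the determinant is at most $ce^{-|\Psi|/2}$. So the integral is at most $c\int_{\mathbb R^n}e^{-|y|/2}dy$. □

LEMMA 4.5. *Let $n\ge4$ and $q=\lfloor n/2\rfloor$. Then*
$$\Omega(v)\ge c^{-1}\alpha_2^{1-q}\alpha_3^{q+2-n}\alpha_4\cdots\alpha_n .$$

*Proof.* Put $p_j=a_j/a_j^{\mathsf T}v$. For any $i\in J$, the matrix of the differences $p_j-p_i$, $j\ne i$, has singular values $\alpha_2,\dots,\alpha_n$ up to constant factors. To see this, subtract column $i$ of the matrix $(p_j)$ from the others. Then apply the linear map that fixes $v^\perp$ and sends $p_i$ to $v/|v|$. Both operations and their inverses have bounded norms.

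Hence there is a unit vector $e$ such that the numbers $e^{\mathsf T}p_j$ have a range of order $\alpha_2$, while the components of the differences orthogonal to $e$ have length at most $c\alpha_3$. Choose $i$ so that $e^{\mathsf T}p_i$ is a median, and put $x_j=e^{\mathsf T}(p_j-p_i)$. Changing the sign of $e$ if necessary, we have $R:=\max_j|x_j|=x_{j^*}$ for some $j^*$. The number $k$ of positive $x_j$ is at most $q$.

For $j\ne i,j^*$ let $\theta_j$ range over $[0,1/R]$ if $x_j>0$, and over $[0,1/\alpha_3]$ otherwise. Then let $\theta_{j^*}$ range over the interval of length $1/R$ on which $\sum_{j\ne i}\theta_jx_j\in[n,n+1]$. All these coefficients lie in $[0,c/\alpha_3]$. So the vectors
$$\theta_ip_i+\sum_{j\ne i}\theta_j(p_j-p_i),\qquad0\le\theta_i\le1,$$
lie in $c\mathbb B$ and in $\mathbb Ra_i+\operatorname{cone}\{a_j\mid j\in J\}$. They fill a volume of
$$|\det(p_j)|\,R^{-k}\alpha_3^{k+1-n}\ge c^{-1}\alpha_2\cdots\alpha_n\cdot\alpha_2^{-q}\alpha_3^{q+1-n}.\qquad\square$$

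THEOREM 4.2. *We have $\mathbb E|\operatorname{vert}Q|\le c\,\eta^{-(n-1)/2}$. For $n\ge4$ and $q=\lfloor n/2\rfloor$ we also have*
$$\mathbb E|\operatorname{vert}Q|\le c\,m^{1/q}\,\eta^{-\frac{(n-1)(q-1)}{2q}} .$$

*Proof.* The first claim follows from Lemma 4.4, since $W(v)\ge\alpha_1\eta^{(n-1)/2}$.

For $\alpha>0$ and $|p|\le q-1$ we have $\alpha^p(\alpha+\eta/\alpha)^{q-1}\ge\eta^{(p+q-1)/2}$. Apply this to each factor in Lemma 4.5, with $p=1-q$, $p=q+2-n$ and $p=1$. We obtain
$$\Omega(v)W(v)^{q-1}\ge c^{-1}\eta^{(n-1)(q-1)/2}.$$
For fixed $i$, the cones in the definition of $\Omega$ are normal cones of the $i$th facet at distinct vertices. Their interiors are disjoint, so $\sum_v\Omega(v)\le m\operatorname{vol}\mathbb B$. By Hölder's inequality,
$$|\operatorname{vert}Q|\le c\,\eta^{-\frac{(n-1)(q-1)}{2q}}\,m^{1/q}\Big(\sum_vW(v)\Big)^{1-1/q}.$$
Lemma 4.4 and Jensen's inequality finish the proof. □

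## 5. Partition Algorithm

**Successive Partition Algorithm with Shifted Constraints (SHIFT)**

*Step 0.* Set $\hat x:=0$, $\hat f:=f(0)$ and $\delta:=1$.

*Step 1.* Draw $Q$ as in Section 3.1 and set $\mathcal P:=\{(\emptyset,Q)\}$.

*Step 2.* If $\mathcal P=\emptyset$, return $\hat x$. Otherwise remove a cell $(T,F)$ from $\mathcal P$ and choose a nonempty set $S$ of at most $2^n$ vertices of $F$.

*Step 3.* For each $v\in S$ put $x:=v/(1+\delta)\in P$, and set $\hat x:=x$, $\hat f:=f(x)$ if $f(x)<\hat f$. If afterwards $f(v)<\hat f-\varepsilon$ for some $v\in S$, halve $\delta$ and go to Step 1.

*Step 4.* If $S$ contains all vertices of $F$, or a decomposition cut is found that eliminates $F$, discard the cell. Otherwise subdivide it at some $v\in S$ and add the new cells to $\mathcal P$. Go to Step 2.

An *iteration* is the treatment of one cell. It can be carried out with $O(m)$ linear programs and a bounded number of function values and line searches. The line searches only supply the points $E$ of the cut. The cuts can only remove cells, and the theorem below holds however they, the cells and the sets $S$ are chosen. So the line searches may be truncated, and a bounded number of function values per iteration is enough.

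THEOREM 5.1. *Consider problem (1) with $n\ge2$ and $\varepsilon>0$, and let $r$ be given by (2). With probability one, SHIFT terminates with an ε-global optimal solution. For every integer $d\ge1$ and every $\zeta>0$, its expected number of iterations is at most*
$$c(n,d,\zeta)\,(\ln m)^n\;m^{\frac n{d(d+1)}}\;r^{\frac{n(d-1)}{2(d+1)}+\zeta}. \tag{14}$$
*It is also at most $c(n)(r\ln m)^{(n-1)/2}$. For $n\ge4$ and $q=\lfloor n/2\rfloor$ it is at most*
$$c(n)\;m^{1/q}\,(r\ln m)^{\frac{(n-1)(q-1)}{2q}}. \tag{15}$$

*Proof.* Call the work between two visits to Step 1 a round. During a round, $Q$ is covered by the remaining cells and the discarded ones. The points of $T$ have passed the test in Step 3, and $L(\hat f-\varepsilon)$ is convex and can only grow. By Proposition 3.2 every discarded cell therefore lies in $L(\hat f-\varepsilon)$. On termination, $P\subset Q\subset L(\hat f-\varepsilon)$.

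In Step 3 we have $v=(1-\delta)x+\delta\cdot2x$. After the update, concavity and $\hat f\le f(0)$ give
$$f(v)\ge(1-\delta)\hat f+\delta(f(0)-V)\ge\hat f-\delta V .$$
So a round with $\delta\le1/r$ is never abandoned, and only values $\delta=2^{-k}>1/(2r)$ occur. By Proposition 3.3 a round has at most $3\,n!\,|\operatorname{vert}Q|$ iterations. Summing Corollary 4.1 or Theorem 4.2 over these values of $\delta$ proves the bounds. □

## 6. Worst-Case Examples

We compare SHIFT with arbitrary randomized algorithms that know $P$ and $\varepsilon$ and return an ε-global optimal solution with probability one. They access $f$ through a *local oracle*, whose answer at $x$ is the same for functions that agree near $x$. Values and supergradients are examples.

A *cap of depth* $\gamma$ is a set $\{x\in P\mid g(x)\ge1-\gamma\}$, where $g$ is affine and $g(P)=[0,1]$. This notion is affinely invariant, so the examples need not be written in the normalization (1).

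LEMMA 6.1. *Let $\varepsilon\le1/4$, and let $P$ have $M$ disjoint caps of depth $4\varepsilon$. Then every such algorithm makes at least $(M-2)/4$ oracle calls in expectation for some concave $f$ with $V=2$.*

*Proof.* In the normalization (1), the caps contain sets $\{x\in P\mid l_k(x)\ge1-4\varepsilon\}$, where $l_k$ is linear and $\max_Pl_k=1$. Let $|x|_P$ be the gauge of $P$, and put
$$f_0=-\max\{1,\,2|x|_P-1\},\qquad f_k=\min\{f_0,\,-l_k-2\varepsilon\}.$$
These functions are concave and have $V=2$.

Outside the closed set $D_k=\{x\mid -l_k(x)-2\varepsilon\le f_0(x)\}$ we have $f_k=f_0$. On $D_k$ we have $|x|_P\le1+2\varepsilon$ and $l_k(x)\ge1-2\varepsilon$, so $D_k/(1+2\varepsilon)$ lies in the $k$th cap. Hence the $D_k$ are disjoint. Since $f_0=-1$ on $P$ and $\min_Pf_k=-1-2\varepsilon$, every correct answer for $f_k$ lies in $D_k$.

Suppose the expected number of calls is at most $K$ for each $f_k$. By Markov's inequality, each $f_k$ is solved within $2K$ calls with probability at least $1/2$. Fix the random choices and run the algorithm on $f_0$ for at most $2K$ calls. Its calls and its output meet at most $2K+1$ of the $D_k$. For all other $k$ the run on $f_k$ is identical and does not succeed within $2K$ calls. Thus $2K+1\ge M/2$. □

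EXAMPLE 6.1. Use a $\sqrt\varepsilon$-net of the unit sphere in $\mathbb R^k$ as constraint normals, with right-hand sides $1-\varepsilon/2$. The resulting polytope has $O(\varepsilon^{-(k-1)/2})$ constraints and lies between the balls of radii $1-\varepsilon/2$ and 1. Its cap of depth $4n\varepsilon$ in a unit direction $u$ lies within $O(\sqrt\varepsilon)$ of $u$. So it has at least $c^{-1}\varepsilon^{-(k-1)/2}$ disjoint caps of that depth.

For an integer $d\ge1$, take a product of $\lceil n/d\rceil$ such polytopes, with dimensions at most $d$ that sum to $n$. Averaging the defining functions shows that each product of caps contains a cap of depth $4\varepsilon$. We obtain
$$m=O(\varepsilon^{-(d-1)/2}),\qquad M\ge c^{-1}\varepsilon^{-(n-\lceil n/d\rceil)/2}.\qquad\square$$

EXAMPLE 6.2. This construction uses layers of points, as Erickson (2003) did for Delaunay triangulations. Let $n\ge4$, $q=\lfloor n/2\rfloor$ and $\varrho=2\sqrt\varepsilon$. Let $w\le1/4$ be an integer multiple of $\varrho$, with $w/\varrho$ above a large constant. Write
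$$u=(x,y,z)\in\mathbb R^{n-q-1}\times\mathbb R^{q-1}\times\mathbb R .$$

The *sites* are the following points $(x,y,kw)$ of $[-1,1]^{n-1}$. For even $k$, $x$ lies on the grid of spacing $\varrho$ and $y$ on the grid of spacing $w$. For odd $k$ the spacings are exchanged. Put
$$\varphi(u)=\max_{p\text{ a site}}(2p^{\mathsf T}u-|p|^2),\qquad P=\{(u,h)\mid u\in[-1,1]^{n-1},\ \varphi(u)\le h\le n\}.$$
Then $m=O(w^{-q}\varrho^{-(n-q-1)})$.

Consider the box $\Gamma$ given by $|x|_\infty,|y|_\infty\le w/(4n)$ and $0\le z\le w$. Since $|u|^2-\varphi(u)$ is the squared distance to the nearest site, on $\Gamma$ we have
$$\varphi=\max\{|x|^2,\ |y|^2+2wz-w^2\}+O(\varrho^2).$$
For $|x_0|_\infty,|y_0|_\infty\le w/(8n)$ put $l(u)=x_0^{\mathsf T}x+y_0^{\mathsf T}y+wz-\frac12(|x_0|^2+|y_0|^2+w^2)$. On $\Gamma$,
$$2(\varphi-l)=|x-x_0|^2+|y-y_0|^2+\big||x|^2-|y|^2-2wz+w^2\big|+O(\varrho^2). \tag{16}$$
The first three terms on the right vanish at a common point of $\Gamma$, and $l(u)-h$ is bounded on $P$ by a constant. So the cap of depth $\varrho^2=4\varepsilon$ in the direction $l(u)-h$ projects into a convex set $\{\varphi-l\le c\varrho^2\}$ that meets $\Gamma$.

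By (16) and the choice of $w/\varrho$, this set misses the boundary of $\Gamma$. It therefore lies inside $\Gamma$, and on it $(x,y)$ is within $O(\varrho)$ of $(x_0,y_0)$. Varying $(x_0,y_0)$ gives $c^{-1}(w/\varrho)^{n-2}$ disjoint caps.

The same argument applies to the translates of $\Gamma$ by the points of $2w\mathbb Z^{n-1}\cap[-\frac12,\frac12]^{n-1}$, because there the translation changes $\varphi$ only by an affine function with bounded coefficients. Hence $M\ge c^{-1}w^{-1}\varrho^{-(n-2)}$. With $w$ of order $\varrho^\tau$, $0\le\tau\le1$, we obtain
$$m=O(\varepsilon^{-(n-q-1+q\tau)/2}),\qquad M\ge c^{-1}\varepsilon^{-(n-2+\tau)/2}.\qquad\square$$

For $\rho\ge0$, let $y_n(\rho)$ be the infimum of those $y\ge0$ for which all instances with $m=O(r^{\rho/2})$ can be solved with $O(r^{y/2})$ oracle calls in expectation.

THEOREM 6.1.

1. *For $n\ge4$ and $\rho\ge\lceil n/2\rceil-1$,*
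$$y_n(\rho)=n-1-\frac{\max\{0,\ n-1-\rho\}}{\lfloor n/2\rfloor}.$$
2. *For all $\rho\ge0$, $\;y_4(\rho)=\min\{2\rho,\ (\rho+3)/2,\ 3\}$.*
3. *Let $d\ge1$ be an integer and put $\bar y(\rho)=n(\rho+d(d-1))/(d(d+1))$. Then $y_n\le\bar y$. If some algorithm solves all instances in dimension $n$ with $O(m^\alpha r^\beta)$ expected calls, where $\alpha,\beta\ge0$, then $\alpha\rho+2\beta>\bar y(\rho)-1$ on $[d-1,d]$. If $d(d+1)$ divides $n$, then $\alpha\rho+2\beta\ge\bar y(\rho)$ on this interval.*

*Proof.* All upper bounds follow from Theorem 5.1.

The lower bound in (1) follows from Lemma 6.1 and Example 6.2 with $\tau=\min\{1,(\rho-n+q+1)/q\}$.

For (2) only $\rho<1$ remains. Use Example 6.1 with $d=2$ and $\varepsilon^\rho/4$ in place of $\varepsilon$. Disjoint caps stay disjoint when their depth is reduced.

For (3), Example 6.1 gives $\alpha\rho+2\beta\ge n-\lceil n/(\rho+1)\rceil$ at $\rho=d-1$ and $\rho=d$. At both points $\bar y(\rho)=n-n/(\rho+1)$. Both $\bar y(\rho)$ and $\alpha\rho+2\beta$ are affine in $\rho$, which gives the claim. □

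Example 6.1 suggests the smooth curve $n\rho/(\rho+1)$ as a formula for $y_n$. Our bounds are the chords of this strictly concave curve between consecutive integers. So $y_n$ lies strictly below it at every nonintegral $\rho$.

## 7. Concluding Remarks

Theorem 5.1 concerns SHIFT. We do not claim its bounds for PARTI with the original subdivision rules. The constants grow rapidly with $n$, and no numerical experiments have been made.

For $n\ge5$ and $1<\rho<\lceil n/2\rceil-1$, we have determined $y_n(\rho)$ only when $\rho+1$ is an integer dividing $n$, where it equals $n-n/(\rho+1)$. Theorem 6.1(3) limits what bounds of the form $m^\alpha r^\beta$ can achieve in this range. It leaves open whether $y_n$ is concave there.

## References

Abdelkader, A. and Mount, D.M. (2026), Convex approximation and the Hilbert geometry, arXiv:2607.28885.

Arya, R., Arya, S., da Fonseca, G.D. and Mount, D.M. (2022), Optimal bound on the combinatorial complexity of approximating polytopes, *ACM Transactions on Algorithms*, 18; arXiv:1910.14459.

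Arya, S., da Fonseca, G.D. and Mount, D.M. (2017), On the combinatorial complexity of approximating polytopes, *Discrete & Computational Geometry*, 58, 849–870.

Bárány, I. (1982), A generalization of Carathéodory's theorem, *Discrete Mathematics*, 40, 141–152.

Bronshteyn, E.M. and Ivanov, L.D. (1975), The approximation of convex sets by polyhedra, *Siberian Mathematical Journal*, 16, 852–853.

Dudley, R.M. (1974), Metric entropy of some classes of sets with differentiable boundaries, *Journal of Approximation Theory*, 10, 227–236.

Erickson, J. (2003), Nice point sets can have nasty Delaunay triangulations, *Discrete & Computational Geometry*, 30, 109–132.

Grötschel, M., Lovász, L. and Schrijver, A. (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer, Berlin.

Hamami, M. and Jacobsen, S.E. (1988), Exhaustive nondegenerate conical processes for concave minimization on convex polytopes, *Mathematics of Operations Research*, 13, 479–487.

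Kelner, J.A. and Spielman, D.A. (2006), A randomized polynomial-time simplex algorithm for linear programming, *Proceedings of the 38th ACM Symposium on Theory of Computing*, 51–60.

Kuno, T. and Ishihama, T. (2015), A convergent conical algorithm with ω-bisection for concave minimization, *Journal of Global Optimization*, 61, 203–220.

Locatelli, M. (1999), Finiteness of conical algorithms with ω-subdivisions, *Mathematical Programming*, 85, 593–616.

Locatelli, M. and Thoai, N.V. (2000), Finite exact branch-and-bound algorithms for concave minimization over polytopes, *Journal of Global Optimization*, 18, 107–128.

McMullen, P. (1970), The maximum numbers of faces of a convex polytope, *Mathematika*, 17, 179–184.

Porembski, M. (1999), How to extend the concept of convexity cuts to derive deeper cutting planes, *Journal of Global Optimization*, 15, 371–404.

Porembski, M. (2004), A new successive partition algorithm for concave minimization based on cone decomposition and decomposition cuts, *Journal of Global Optimization*, 29, 191–224.

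Sarkaria, K.S. (1992), Tverberg's theorem via number fields, *Israel Journal of Mathematics*, 79, 317–320.

Seidel, R. (1995), The upper bound theorem for polytopes: An easy proof of its asymptotic version, *Computational Geometry*, 5, 115–116.

Thompson, A.C. (1963), On certain contraction mappings in a partially ordered vector space, *Proceedings of the American Mathematical Society*, 14, 438–443.

Tuy, H. (1964), Concave programming under linear constraints, *Soviet Mathematics*, 5, 1437–1440.

Tverberg, H. (1966), A generalization of Radon's theorem, *Journal of the London Mathematical Society*, 41, 123–128.

Zhang, Z. and Yeung, R.W. (1998), On characterization of entropy function via information inequalities, *IEEE Transactions on Information Theory*, 44, 1440–1452.
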